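# Mean and Mode of a Robust Posterior: A Proof by One Integration by Parts

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We give a short proof of the main theorem of Kamil's "Robustification Process on Bayes Estimators". For i.i.d. data, it compares the Bayes-type estimator $T_n$ with the maximum posterior likelihood estimator $\hat\theta_n$. The loss has a Hessian that is locally Lipschitz, uniformly in the observation, and the prior is positive and continuously differentiable. Under Kamil's integrability, identifiability and nondegeneracy conditions, $n(T_n-\hat\theta_n)$ is almost surely bounded. Under his additional condition on third derivatives, it converges almost surely to his constant. The printed statement needs three corrections: its first two bounds must read $O_p$, the loss must be bounded below, and identifiability must extend to the boundary of the parameter set. Examples show that none of the three can be omitted. The proof uses consistency and one integration by parts, with no Laplace approximation.*

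**Keywords:** Bayes-type estimators, posterior mode, integration by parts, asymptotic expansion.

## 1. Introduction

Let $X,X_1,X_2,\dots$ be i.i.d. random vectors in $R^d$. Let $\rho(x,\theta)$ be a loss function and $\pi$ a prior density on $\Theta\subset R^l$. Put

$$h_n(\theta)=\frac1n\sum_{i=1}^n\rho(X_i,\theta),\qquad p_n(\theta)=\frac{e^{-nh_n(\theta)}\pi(\theta)}{\int_\Theta e^{-nh_n(u)}\pi(u)\,du}.$$

For $\rho=-\ln f$, where $f$ is the model density, $p_n$ is the usual posterior. Other losses give its robust versions. We compare two estimators.

- The Bayes-type estimator is the mean of $p_n$,
$$T_n=\int_\Theta\theta\,p_n(\theta)\,d\theta. \tag{1}$$
- The maximum posterior likelihood estimator is a mode of $p_n$,
$$\hat\theta_n\in\arg\min_{\theta\in\Theta}\{nh_n(\theta)-\ln\pi(\theta)\}. \tag{2}$$

Theorem 2 of Kamil (n.d.) concerns the order of $T_n-\hat\theta_n$ and its leading term. The asymptotic equivalence of the two estimators appears earlier in Hanousek & Lachout (1993) and Hanousek (1994).

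The usual route to such results is Laplace's method (Johnson, 1970; Tierney & Kadane, 1986; Katsevich, 2023), and Kamil follows it. One rescales by $\sqrt n$, compares the integrand with a Gaussian, and expands the numerator and the denominator of (1) separately.

Integration by parts has also been used. Woodroofe (1992) transforms an exponential-family likelihood to normal form and then applies Stein's identity. The argument closest to ours is that of Dehaene & Barthelmé (2015), for strongly log-concave densities on the line. They apply Stein's identity to several polynomials, expand the score, and control the Taylor remainders by Brascamp–Lieb moment bounds. More recently, Rosa (2026) has used Stein's method for Bernstein–von Mises theorems, and Yano (2026) has derived second-order expansions for smooth models on compact manifolds, assuming a rate of localization.

We choose the test function so that there is no Taylor remainder. Let $K_n(\theta)$ be the average of the Hessian of $h_n$ over the segment from $\hat\theta_n$ to $\theta$. Under the conditions of Section 2, one integration by parts on a fixed ball $U$ around the true value gives

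$$n(T_n-\hat\theta_n)=\int_U \operatorname{div}(K_n^{-1})\,p_n\,d\theta+o(1)\quad\text{a.s.}, \tag{3}$$

where the divergence is taken row by row. The integrand $\operatorname{div}(K_n^{-1})$ is bounded because the Hessian is Lipschitz, and this gives the order $n^{-1}$. Its limiting value at the true parameter gives the leading term. No rescaled integral, Gaussian comparison or posterior variance bound is needed, and (3) does not use the $\sqrt n$-rate of $\hat\theta_n$.

The ingredients are classical. Dividing an amplitude by the gradient of the phase and integrating by parts is a standard device in the method of stationary phase (Hörmander, 1983, Section 7.7). The averaged Hessian comes from Hadamard's lemma, Lemma 1 is the compactness argument of Wald (1949), and Lemma 3 uses the usual blocking argument for subadditive sequences. Our contribution is to reduce the theorem to (3), a reduction we have not seen elsewhere.

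## 2. The Results

Primes denote Fréchet derivatives in $\theta$, and $e_1,\dots,e_l$ is the standard basis. Vectors carry the Euclidean norm and linear maps the operator norm. Write $h(\theta)=E\rho(X,\theta)$. We keep Kamil's labels for the conditions.

**(a)**

- (a1) $\Theta$ is open and connected.
- (a2) $\rho$ is continuous and bounded below, and $\rho''$ exists. Each point of $\Theta$ has a neighbourhood on which $\rho''(x,\cdot)$ is Lipschitz with a constant independent of $x$.
- (a3) $\pi$ is bounded and positive on $\Theta$, and $s=(\ln\pi)'$ is continuous.
- (a4) $\int_\Theta\|\theta\|e^{-\rho(x,\theta)}\pi(\theta)\,d\theta<\infty$ for every $x$.

**(b)**

- (b1) $E\sup\{\|\rho''(X,\theta)\|:\theta\in\Theta,\ \|\theta\|\le k\}<\infty$ for every $k$.
- (b2) $\rho(X,\theta^*)$ and $\rho'(X,\theta^*)$ are integrable for some $\theta^*$.

**(c)**

- (c1) $h$ has a unique global minimum on $\Theta$, at $\theta_0$.
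- (c2) If $\Theta$ is unbounded, then $h(\theta_0)<\bar\rho:=\inf_{k>0}\liminf_{\|\theta\|\to\infty}\inf_{\|x\|\le k}\rho(x,\theta)$.
- (c3) $H=h''(\theta_0)$ is positive definite.
- (c4) $C=E[\rho'(X,\theta_0)\rho'(X,\theta_0)^T]$ is finite.
- (c5) $E\liminf_{\theta\to\xi}\rho(X,\theta)>h(\theta_0)$ for every boundary point $\xi\in R^l$ of $\Theta$.

These differ from the printed conditions in two places. First, Kamil prints the range of $\rho$ as $R_-$, which we take to be a misprint for $R_+$. Second, we have added (c5), which extends (c1) to the boundary and is void when $\Theta=R^l$.

Condition (c5) serves only to prove inequality (7) below, which is equivalent to the assertion of Kamil's Lemma 3. It may therefore be replaced by any other hypothesis that makes that lemma true. We do not use (b2) or connectedness.

The results hold for any measurable choice in (2). When there is no minimizer, $\hat\theta_n$ may be defined arbitrarily.

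**Theorem 1.** *Under (a), (b) and (c),*
$$\sqrt n(\hat\theta_n-\theta_0)\xrightarrow{d}N(0,H^{-1}CH^{-1}).$$

**Theorem 2.** *Under (a), (b) and (c),*
$$\sqrt n\,\|T_n-\theta_0\|=O_p(1)\qquad\text{and}\qquad n\,\|T_n-\hat\theta_n\|=O(1)\ \text{ a.s.}$$
*Suppose in addition that $\rho'''$ exists and that, for some $\delta_0>0$,*
$$\sup_{\|u\|\le\delta_0}\big\|h_n'''(\theta_0+u/\sqrt n)-h'''(\theta_0)\big\|\to0\quad\text{a.s.} \tag{4}$$
*Then*
$$T_n=\hat\theta_n+\frac1n\,\frac AB+o(n^{-1})\quad\text{a.s.},$$
*where, with $c(u)=\sum_{i,j,k}u_iu_ju_k\,\partial_i\partial_j\partial_kh(\theta_0)$,*
$$A=-\frac16\int_{R^l}u\,c(u)\,e^{-u^THu/2}\,du,\qquad B=\int_{R^l}e^{-u^THu/2}\,du .$$

The constant has a closed form, which is well known (see, e.g., Katsevich, 2023). Put $H_j=\partial_jh''(\theta_0)$ and let $Z\sim N(0,H^{-1})$. Gaussian integration by parts gives $E[Zc(Z)]=H^{-1}Ec'(Z)$. By the symmetry of $h'''(\theta_0)$ we have $c'(u)=3\sum_ju_jH_ju$. Hence

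$$\frac AB=-\frac16E[Zc(Z)]=-\frac12\sum_{j=1}^lH^{-1}H_jH^{-1}e_j. \tag{5}$$

The following examples show that the printed theorem is false if any one of our corrections is omitted. They play no part in the proof. In each, $d=l=1$ and $\theta_0=0$.

**Example 1 (the orders).** Kamil prints $o_p(1)$ in the first two bounds of Theorem 2. Let $\Theta=R$, let $X$ and the prior be standard normal, and let $\rho(x,\theta)=e^\theta-\theta+(x-\theta)^2/2$. All the conditions hold, with $H=2$ and $H_1=C=1$. Thus $\sqrt n\,T_n\xrightarrow{d}N(0,1/4)$ and $n(T_n-\hat\theta_n)\to-1/8$. Neither quantity is $o_p(1)$.

**Example 2 (the boundary).** Let $\Theta=(-1,1)$, let $\pi$ be uniform, and let $\rho(x,\theta)=\theta^2(1-\theta)^2$. Every condition except (c5) holds, and $\hat\theta_n=0$. The interval $(0,1)$ carries at least half of the posterior mass, and there $p_n$ is symmetric about $1/2$. The mass on $(-1,0)$ concentrates at $0$. Hence $\liminf T_n\ge1/4$.

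**Example 3 (the sign).** Let $\Theta=R$, $\pi\propto(1+\theta^2)^{-2}$, and $P(X>t)=t^{-2}$ for $t\ge1$. Take a smooth $\varphi:R\to[0,1]$ that vanishes outside $(1,2)$ and has $\varphi(3/2)=1$. Put

$$\rho(x,\theta)=-e^{-\theta^2}-\tfrac14y^2\varphi(\theta/y)\le0,\qquad y=\max(x,1).$$

Then $\rho''$ and $\rho'''$ are bounded, and $\bar\rho=0$. Also $h(\theta)=-e^{-\theta^2}$ for $\theta\le1$, and $h(\theta)\ge-e^{-1}-\frac12\ln2>-1$ for $\theta>1$. So every condition holds except the lower bound on $\rho$.

Let $Y=\max_{i\le n}X_i$. The criterion in (2) is at least $-n-\ln\pi(0)$ for $\theta\le1$, and at most $-Y^2/4+O(\ln Y)$ at $\theta=3Y/2$. For large $n$, therefore, $\hat\theta_n>1$ on the event $Y^2>8n$, whose probability tends to $1-e^{-1/8}$. Thus $\hat\theta_n$ is inconsistent, and the first two bounds of Theorem 2 cannot both hold.

## 3. Proof of Theorems

Adding a constant to $\rho$, we may assume $\rho\ge0$. Let $U_r$ be the open ball of radius $r$ about $\theta_0$, and let $\alpha>0$ be the least eigenvalue of $H$. By (a1) and (a2), choose $r_0>0$ and $\beta$ such that $U=U_{r_0}$ has its closure in $\Theta$, every $\rho''(x,\cdot)$ is $\beta$-Lipschitz on $\bar U$, and $\beta r_0\le\alpha/4$.

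At $\theta_0$, the variables $\rho,\rho',\rho''$ are integrable by (c1), (c4) and (b1). By the mean value theorem, so are the suprema of their norms over $U$. We may therefore differentiate $h$ twice under the expectation. In particular $E\rho'(X,\theta_0)=0$, and $h_n''(\theta_0)\to H$ a.s. by the strong law of large numbers.

**Lemma 1.** *For each $r\in(0,r_0]$ there are $\Delta,M>0$ such that, almost surely for all large $n$,*
$$p_n(\theta)\le Me^{-n\Delta}\,e^{-\rho(X_1,\theta)}\pi(\theta)\qquad(\theta\in\Theta\setminus U_r). \tag{6}$$

*Proof.* The closure of $\Theta\setminus U_r$ in $R^l\cup\{\infty\}$ is compact, and each of its points $\xi$ satisfies
$$E\liminf_{\theta\to\xi}\rho(X,\theta)>h(\theta_0).$$
For $\xi\in\Theta$ this is (c1), and for a finite boundary point it is (c5). For $\xi=\infty$ it follows from (c2), since the lower limit is at least $\bar\rho$ for every value of $X$.

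By monotone convergence, $\xi$ has an open neighbourhood $N$ with $E\inf_{N\cap\Theta}\rho(X,\cdot)>h(\theta_0)$. Take a finite subcover and apply the strong law to each of these infima. This gives $\Delta>0$ with

$$\liminf_{n\to\infty}\ \inf_{\Theta\setminus U_r}h_n>h(\theta_0)+2\Delta\quad\text{a.s.} \tag{7}$$

Applying (7) to the sample $X_2,X_3,\dots$, we get $nh_n(\theta)\ge\rho(X_1,\theta)+n(h(\theta_0)+2\Delta)$ on $\Theta\setminus U_r$ for large $n$.

By dominated convergence, some ball $V\subset U$ about $\theta_0$ has $E\sup_V\rho(X,\cdot)<h(\theta_0)+\Delta$. By the strong law, the denominator of $p_n$ is eventually at least $e^{-n(h(\theta_0)+\Delta)}\int_V\pi$. Dividing the two bounds gives (6). ∎

**Corollary 1.** *Almost surely, for every $r\in(0,r_0]$,*
$$\sup_{\Theta\setminus U_r}p_n\to0,\qquad n\int_{\Theta\setminus U_r}(1+\|\theta\|)\,p_n\,d\theta\to0. \tag{8}$$
*Moreover, almost surely, a minimizer in (2) exists for large $n$, and $\hat\theta_n\to\theta_0$.*

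*Proof.* The function $q=e^{-\rho(X_1,\cdot)}\pi$ is bounded by (a3), so $(1+\|\theta\|)q$ is integrable by (a4). Since $\rho\ge0$, this also shows that $p_n$ and $T_n$ are well defined. Lemma 1 with $r=r_0/k$, $k=1,2,\dots$, now gives (8).

By (8), $\int_{U_r}p_n\to1$. So the maximum of the continuous function $p_n$ on $\bar U_r$ stays bounded away from zero, while $p_n\to0$ uniformly outside $U_r$. For large $n$, global maximizers of $p_n$ therefore exist and all lie in $U_r$. ∎

We now work on the event of probability one on which Corollary 1 holds and $h_n''(\theta_0)\to H$, and we take $n$ large. For $\theta\in\bar U$ define

$$K_n(\theta)=\int_0^1h_n''\big(\hat\theta_n+t(\theta-\hat\theta_n)\big)\,dt,\qquad G_n(\theta)=K_n(\theta)^{-1}.$$

The function $K_n$ is $(\beta/2)$-Lipschitz, and $\sup_{\bar U_r}\|K_n-H\|\le\beta r+o(1)$ for each $r\le r_0$. Since $\beta r_0\le\alpha/4$, the inverse exists and $\|G_n\|\le2/\alpha$. The formula $P^{-1}-Q^{-1}=P^{-1}(Q-P)Q^{-1}$ then shows that $G_n$ is Lipschitz and that

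$$\lim_{r\to0}\ \limsup_{n\to\infty}\ \sup_{U_r}\|G_n-H^{-1}\|=0. \tag{9}$$

Lipschitz functions are differentiable almost everywhere. Thus the row-wise divergence of $G_n$ is defined a.e. on $U$, and

$$D_n:=\sum_{j=1}^l(\partial_jG_n)e_j=-\sum_{j=1}^lG_n(\partial_jK_n)G_ne_j,\qquad\|D_n\|\le\frac{2l\beta}{\alpha^2}. \tag{10}$$

Finally, $h_n'(\theta)-h_n'(\hat\theta_n)=K_n(\theta)(\theta-\hat\theta_n)$, and $nh_n'(\hat\theta_n)=s(\hat\theta_n)$ by (2). This gives the exact identity

$$n(\theta-\hat\theta_n)=G_n(\theta)\{nh_n'(\theta)-s(\hat\theta_n)\}\qquad(\theta\in\bar U). \tag{11}$$

**Proof of Theorem 1.** Put $\theta=\theta_0$ in (11):
$$\sqrt n(\hat\theta_n-\theta_0)=-G_n(\theta_0)\big\{\sqrt n\,h_n'(\theta_0)-s(\hat\theta_n)/\sqrt n\big\}.$$
Here $G_n(\theta_0)\to H^{-1}$ and $s(\hat\theta_n)\to s(\theta_0)$ a.s., while $\sqrt n\,h_n'(\theta_0)\xrightarrow{d}N(0,C)$ by the central limit theorem. Slutsky's lemma completes the proof. ∎

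Theorem 2 comes from integrating the same identity against $p_n$.

**Lemma 2.** *Almost surely, $n(T_n-\hat\theta_n)=\int_UD_n\,p_n\,d\theta+o(1)$.*

*Proof.* Since $p_n'=(s-nh_n')p_n$, multiplying (11) by $p_n$ gives
$$n(\theta-\hat\theta_n)\,p_n=-G_n\,p_n'+G_n\{s-s(\hat\theta_n)\}\,p_n .$$
The divergence theorem holds for Lipschitz vector fields on a ball. Apply it to each row of $p_nG_n$. With $\nu$ the outer unit normal,
$$n\int_U(\theta-\hat\theta_n)\,p_n=\int_UD_n\,p_n-\int_{\partial U}G_n\nu\,p_n+\int_UG_n\{s-s(\hat\theta_n)\}\,p_n .$$

Recall that $\|G_n\|\le2/\alpha$. The surface integral tends to zero by the first part of (8). The last integral tends to zero because $s$ is continuous, $\hat\theta_n\to\theta_0$, and $p_n$ concentrates at $\theta_0$. The left side is $n(T_n-\hat\theta_n)+o(1)$ by the second part of (8). ∎

To find the limit of $D_n$, we pass from the shrinking balls in (4) to fixed ones. Put $L(\theta)=\sum_j\theta_jH_j$.

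**Lemma 3.** *Assume (4). For each $\varepsilon>0$ there is $r\in(0,r_0]$ such that, almost surely for all large $n$, the function $h_n''-L$ is $\varepsilon$-Lipschitz on $U_r$.*

*Proof.* For $r\le r_0$, let $S_n(r)$ be the least Lipschitz constant of $h_n''-L$ on $U_r$. It is measurable, being a supremum over pairs of rational points, and it is at most $\beta+\|L\|$.

By (4) and the mean value theorem, $S_m(\delta_0/\sqrt m)\to0$ a.s. as $m\to\infty$. By bounded convergence we can fix $m$ such that $r=\delta_0/\sqrt m\le r_0$ and $ES_m(r)<\varepsilon$.

Split the sample into blocks of length $m$ and a remainder of fewer than $m$ observations. Lipschitz constants are subadditive, so
$$S_n(r)\le\frac mn\sum_{i=1}^{\lfloor n/m\rfloor}S^{(i)}+\frac mn(\beta+\|L\|),$$
where the $S^{(i)}$ are independent copies of $S_m(r)$. By the strong law, the right side tends to $ES_m(r)<\varepsilon$ a.s. ∎

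**Proof of Theorem 2.** By Lemma 2 and (10),
$$\limsup_{n\to\infty}\,n\|T_n-\hat\theta_n\|\le 2l\beta/\alpha^2\quad\text{a.s.}$$
Together with Theorem 1, this gives $\sqrt n\,\|T_n-\theta_0\|=O_p(1)$.

Now assume (4), and take $\varepsilon$ and $r$ as in Lemma 3. Since $L$ is linear,
$$K_n(\theta)-\tfrac12L(\theta)=\tfrac12L(\hat\theta_n)+\int_0^1(h_n''-L)\big(\hat\theta_n+t(\theta-\hat\theta_n)\big)\,dt .$$
For large $n$ we have $\hat\theta_n\in U_r$, so this function is $(\varepsilon/2)$-Lipschitz on $U_r$. Hence $\|\partial_jK_n-\frac12H_j\|\le\varepsilon/2$ a.e. on $U_r$.

Let $\varepsilon\to0$ along a sequence, and insert this estimate and (9) into (10). In view of (5), we obtain
$$\lim_{r\to0}\ \limsup_{n\to\infty}\ \operatorname*{ess\,sup}_{U_r}\big\|D_n-A/B\big\|=0\quad\text{a.s.}$$
Since $D_n$ is uniformly bounded and $p_n$ concentrates at $\theta_0$, it follows that $\int_UD_np_n\to A/B$. By Lemma 2, $n(T_n-\hat\theta_n)\to A/B$ almost surely. ∎
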